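# On High-Resolution Companded Sampling of Multidimensional Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling of a given signal on the $K$-dimensional cube by companding. One continuous injective map, chosen for the signal and kept at all resolutions, warps the domain, and a uniform grid of $N$ cells then defines a piecewise-constant reconstruction. The analogy with high-rate quantization suggests a mean-squared error (MSE) of order $N^{-2/K}$. We show that for $K\ge2$ the best order is set by the Hölder exponents of the warping. There are two main results. The first concerns any nonconstant $C^2$ signal on the square: with an $a$-Hölder compressor and a $b$-Hölder expander, the supremum of the exponents $\gamma$ for which the MSE can be $O(N^{-\gamma})$ is $\min\{2-b,(1+a)/(2a)\}$. The second concerns $K\ge3$ and $C^2$ signals with only nondegenerate critical points: with a $b$-Hölder expander and no prescribed compressor exponent, the supremum is $2-2b(K-1)/K$. For these signals, a single compander thus comes arbitrarily close to the one-dimensional exponent $2$.

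**Index Terms.** High-resolution sampling, adaptive sampling, companding, Hölder homeomorphisms.

## I. Introduction

Companding builds a nonuniform discretization out of a uniform one. A compressor warps the domain, a uniform grid is applied, and the inverse map, called the expander, carries the cells back. A single compressor serves every resolution, since only the grid has to be refined.

Bennett [2] analyzed this design for scalar quantization, where it is asymptotically optimal. In several dimensions the situation is less favorable. Gersho [3] and Bucklew [4] found that optimality forces a smooth compressor to be conformal, and few source densities allow this.

Dar and Bruckstein [1] transferred high-rate quantization theory to the sampling of deterministic signals. In one dimension they obtained an optimal compander, with MSE of order $N^{-2}$. In $K$ dimensions they assumed cells of a common shape, derived an MSE of order $N^{-2/K}$, and inferred from the conformality condition that optimal companding is generally out of reach.

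The two problems differ, however. A quantizer pays for the extent of a cell in every direction, whereas a sampler pays nothing along the level sets of the signal. Graphics methods exploit this by optimizing a warping numerically [5]. Davydov [6] exploited it with convex cells redesigned for each $N$, reaching an MSE of order $N^{-4/(K+1)}$. Convex cells cannot improve this order when the Hessian of the signal is definite somewhere (see [7]).

This leads to our question: **how fast can the MSE decay under one fixed compander, and how irregular must the compander be to achieve a given decay?**

We find the best exponent for every nonconstant $C^2$ signal on the square, as a function of the Hölder exponents of both maps. If either map is Lipschitz, the order $N^{-1}$ cannot be improved. If both are $\frac12$-Hölder, the threshold is $N^{-3/2}$, already beyond the limit for convex cells. For $K\ge3$, and $C^2$ signals with only nondegenerate critical points, we find the best exponent under a constraint on the expander alone. As in the theoretical part of [1], we count samples and do not charge for describing the compander.

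Several earlier ideas are related to ours. Our warped signal resembles Whitney's function [8], which is flat on a set where it is not constant; sharp moduli of continuity for this phenomenon are studied in [9]. In analog communication, Ziv [10] showed that regularity of a modulator limits the decay of its distortion, and Taherzadeh and Khandani [11] obtained fast decay with fractal modulators. Such modulators encode only an amplitude, while a compressor must carry the entire $K$-dimensional domain continuously and injectively. Building homeomorphisms by repeatedly rearranging tiles is also an established technique [12], [13]. What we add is a rearrangement that balances the sampling error against both Hölder exponents, together with matching lower bounds.

Section II states the results and proves the lower bounds. Section III constructs companders for linear signals. Section IV extends them to nonlinear signals and evaluates the MSE, and Section V concludes. Two geometric reductions appear in the appendices.

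## II. Analysis for Hölder-Continuous Companders

### A. Optimal High-Resolution Companding

Let $K\ge2$ and $\mathcal C^K=[0,1]^K$. Throughout, the real signal $\varphi$ is nonconstant on $\mathcal C^K$ and is $C^2$ on a neighborhood of it.

A *compander* consists of a continuous injective compressor $G:\mathcal C^K\to\mathcal C^K$, not necessarily onto, and its expander $\Psi=G^{-1}$. A map $F$ is $b$-Hölder if
$$[F]_b=\sup_{u\ne v}\frac{|F(u)-F(v)|}{|u-v|^b}<\infty .$$

Partition $\mathcal C^K$ into $N=n^K$ equal cubes $B$. The sampling regions are the sets $G^{-1}(B)$, and each is represented by the signal average over it. Hence
$$MSE(n)=\sum_B\ \min_{y\in\mathbb R}\int_{G^{-1}(B)}(\varphi(x)-y)^2\,dx .$$

We call $\sigma^*$ the *optimal exponent* of a class of companders for $\varphi$ if both of the following hold:

- Every compander in the class has $MSE(n)\ge c\,n^{-2\sigma^*}$ for all large $n$.
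- For each $\sigma<\sigma^*$, some compander in the class has $MSE(n)\le C\,n^{-2\sigma}$ for all $n$.

The positive constants $c,C$ never depend on $n$. We write $\asymp$ for equality up to constant factors, and $|A|$ for the volume of a set.

**Theorem 1.** *Let $K=2$, let $\varphi$ be a nonconstant $C^2$ signal, and let $a,b\in(0,1]$. For companders with an $a$-Hölder compressor and a $b$-Hölder expander,*
$$\sigma^*=\min\Big\{2-b,\ \frac{1+a}{2a}\Big\}.$$

**Theorem 2.** *Let $K\ge3$ and $b\in(0,1]$. Let $\varphi$ be a $C^2$ signal whose Hessian is invertible at each of its critical points in $\mathcal C^K$. For companders with a $b$-Hölder expander,*
$$\sigma^*=K-(K-1)b .$$
*For each $\sigma<\sigma^*$, the compressor can be chosen Hölder continuous with some positive exponent.*

For the lower bounds, fix an open ball $V$ whose closure is interior to $\mathcal C^K$ and near which one partial derivative of $\varphi$ is bounded away from zero. We may take it to be $\partial_1\varphi$.

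### B. The Limit Imposed by the Expander

Let $\Psi$ be $b$-Hölder and put $A=G^{-1}(B)\cap V$. This set has diameter at most $Cn^{-b}$. Integrating first in $x_1$ gives, for any $y$,
$$|\{x\in A:|\varphi(x)-y|\le t\}|\le C\,t\,n^{-b(K-1)} .$$
Choose $t$ so that the right side equals $|A|/2$. The squared error on $A$ is then at least $c\,|A|^3n^{2b(K-1)}$. The $n^K$ sets $A$ partition $V$, so Hölder's inequality gives $\sum|A|^3\ge|V|^3n^{-2K}$. Therefore
$$MSE(n)\ge c\,n^{-2(K-(K-1)b)} . \tag{1}$$
With $b=0$, the same argument shows that no partition into $N$ regions improves on the order $N^{-2}$.

### C. The Limit Imposed by the Compressor

Let $G$ be $a$-Hölder and put $\psi=\varphi\circ\Psi$. The warped signal $\psi$ must vary along segments. We show that the regularity of $G$ attaches a definite volume to this variation.

By invariance of domain, $G(V)$ is open, and $\psi$ is nonconstant on every cube inside it. By continuity, $G(V)$ therefore contains a closed box swept by axis-parallel segments, on each of which the endpoint values of $\psi$ differ by at least $c$.

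Take $\asymp n^{K-1}$ of these segments, spaced $1/n$ apart, and cut each into $n$ equal pieces $I$. Let $o_I$ be the length of the interval $\psi(I)$. Then $\sum o_I\ge cn^{K-1}$. There are at most $Cn^K$ pieces, so
$$\sum_I o_I^3\ge c\,n^{K-3}. \tag{2}$$

Let $T_I$ be the $\delta$-neighborhood of $\Psi(I)$, where $\delta=(n[G]_a)^{-1/a}$. Then $G(T_I)$ lies within distance $1/n$ of $I$. Consequently, the sets $T_I$ have bounded overlap, and the reconstruction on $T_I$ takes its values in a set $Y_I$ of bounded cardinality.

The change of variables $x\mapsto(\varphi(x),x_2,\dots,x_K)$ is bi-Lipschitz near $V$. At each height $y\in\psi(I)$, the image of $T_I$ contains a $(K-1)$-dimensional ball of radius $c\delta$. The squared error on $T_I$ is thus at least
$$c\,\delta^{K-1}\int_{\psi(I)}\operatorname{dist}(y,Y_I)^2\,dy\ \ge\ c\,\delta^{K-1}o_I^3 .$$
Summing over $I$ and using (2) yields
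$$MSE(n)\ge c\,n^{-2-(K-1)(1/a-1)} . \tag{3}$$

For $K=2$, the right side is $c\,n^{-(1+a)/a}$. Hence (1) and (3) give the lower bounds in both theorems.

## III. Companding Method for Linear Signals

The identity compander has $MSE(n)\le Cn^{-2}$, so it remains to treat a fixed $\sigma$ with $1<\sigma<\sigma^*$. For $K\ge3$ we provisionally set $a=0$ and read $1/a$ as $\infty$. In all cases $a,b<1$, and
$$\sigma-1<(K-1)(1-b),\qquad 2\sigma-2<\frac1a-1 . \tag{4}$$

### A. Refinements and Their Costs

For a bi-Lipschitz map $S$, let $\lambda(S)$ and $\Lambda(S)$ be the infimum and supremum of $|S(u)-S(v)|/|u-v|$.

Fix a regular simplex $\Delta\subset\mathbb R^K$ of diameter $1$, centered at the origin. A *simplex patch* is a pair $(\Delta,\ell)$, where $\ell$ is a linear signal with $|\nabla\ell|=1$. The *cube patch* is $(\mathcal C^K,x_1)$.

A *refinement* of a patch $(P,\ell)$ consists of:

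1. a bi-Lipschitz homeomorphism $F:P\to P$ that is the identity on $\partial P$;
2. countably many child patches $(P_i,\ell_i)$, with bi-Lipschitz maps $S_i:P_i\to P$. Their images, called *tiles*, have disjoint interiors and cover almost all of $P$.

With $f_i=F\circ S_i$, we require that
$$\ell\circ f_i=\omega_i\ell_i+\text{constant}$$
for some numbers $\omega_i$. The complement in $P$ of the tile interiors is the *skeleton*.

Put $s_i=\lambda(S_i)$ and $m_i=\operatorname{ess\,sup}|\det\nabla f_i|$. We assign three costs to any collection of children:
$$\mathsf X=\sup_i\frac{\Lambda(f_i)}{s_i^{\,b}},\qquad 
\mathsf Y=\sup_i\frac{\Lambda(S_i)}{\lambda(f_i)^a},\qquad 
\mathsf D=\sum_i m_i\,\omega_i^2\,s_i^{-2\sigma}.$$
They will control the expander, the compressor, and the distortion, respectively.

A refinement $(F',\{S_j'\})$ of child $i$ can be substituted into its parent. On that tile, $F$ becomes $f_i\circ F'\circ S_i^{-1}$, and the new tile maps are $S_i\circ S_j'$. Each cost of the new children is at most the cost of child $i$ times the corresponding cost of the substituted refinement.

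Call a simplex tile *regular of size $s$* if $S_i$ is affine, $\lambda(S_i)\asymp\Lambda(S_i)\asymp s$, and $F$ is affine on the tile. Such a tile always defines a simplex child, and its costs satisfy
$$
\begin{gathered}
\mathsf X\le C\Lambda(F)\,s^{1-b},\qquad 
\mathsf Y\le C\Lambda(F^{-1})^a s^{1-a},\\
\mathsf D\le Cs^{2-2\sigma}\int_{\text{tile}}|\nabla(\ell\circ F)|^2\,|\det\nabla F| .
\end{gathered}\tag{5}
$$
The last integral is the counterpart of Bennett's integral in this setting.

We use three standard piecewise-linear (PL) constructions.

*Subdivision.* For each integer $1/s$, a simplex can be tiled by $s$-scaled translates of simplices from a fixed finite list [14]. This supplies regular tiles of arbitrarily small size.

*Moving boxes.* Consider two finite families of disjoint closed boxes in the interior of $\mathcal C^K$, where $K\ge2$. Any orientation-preserving affine maps matching the two families extend to a PL homeomorphism of $\mathcal C^K$ that fixes the boundary. This follows from the PL disc theorem [15, Ch. 3], applied to one box at a time.

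*Collars.* Let $P$ be a simplex or box centered at the origin. Triangulate its boundary and order the vertices. For $0<t<1$, the collar between $\partial P$ and $t\,\partial P$ is triangulated by the simplices
$$[v_1,\dots,v_p,\ tv_p,\dots,tv_K],\qquad 1\le p\le K, \tag{6}$$
where $[v_1,\dots,v_K]$ runs over the ordered boundary simplices. Their volumes are proportional to $(1-t)t^{K-p}$. Moving $t$ from a fixed value to $1-\theta$ defines a PL homeomorphism of $P$. Its Lipschitz constant is bounded as $\theta\to0$, and it squeezes the collar to relative volume at most $K\theta$.

### B. Refining the Cube

The gain over smooth companding comes from the following step.

**Lemma 1.** *The cube patch has refinements into simplex patches with $\mathsf X,\mathsf Y,\mathsf D$ all arbitrarily small and with $\sum m_is_i^{2-2\sigma}<\infty$. For $K\ge3$ these refinements are finite.*

*Proof.* By (4), we can choose $\tau$ with
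$$\frac{\sigma-1}{K-1}<\tau<1-b,\qquad 2\tau<\frac1a-1 . \tag{7}$$
For a large integer $k$, put $q=\lceil k^{\tau/(1-\tau)}\rceil$ and $M=kq$. Then $q\asymp M^\tau$.

*1) Two-dimensional signals.* Divide the square into blocks of width $1/M$ and height $q/M$. We give the middle of each block a quarter turn in the block's normalized coordinates. This spreads the range of the signal along the long side and divides its slope by about $q$.

Let $R_0$ be a fixed PL homeomorphism of the unit square that fixes the boundary and equals $(t_1,t_2)\mapsto(t_2,1-t_1)$ on the core $[\frac13,\frac23]^2$.

The core is surrounded by four trapezoids. Split each into two triangles. Let $W$ fix the outer boundary, be affine on these triangles, and stretch the core coordinatewise onto
$$[q^{-1},1-q^{-1}]\times[q^{-2},1-q^{-2}] .$$
Then $\Lambda(W)\le C$. Moreover:

- On the left and right trapezoids, $|\nabla W_1|=3/q$ and $\det\nabla W\asymp q^{-1}$.
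- On the top and bottom trapezoids, $\det\nabla W\asymp q^{-2}$, and horizontal vectors map to horizontal vectors of comparable length.

It follows that $|\partial_1W^{-1}|\le Cq$ and $|\partial_2W^{-1}|\le Cq^2$ almost everywhere.

Let $F$ act on each block as $R=W\circ R_0$ in normalized coordinates. Thus
$$\nabla F=\begin{pmatrix}\partial_1R_1&q^{-1}\partial_2R_1\\ q\,\partial_1R_2&\partial_2R_2\end{pmatrix},$$
and the same formula relates $F^{-1}$ to $R^{-1}$. On the core, $\partial_1R_1=0$. Considering separately the core and the preimages under $R_0$ of the two kinds of trapezoids, we obtain
$$\Lambda(F)\le Cq,\qquad \Lambda(F^{-1})\le Cq^2,\qquad |\nabla F_1|^2|\det\nabla F|\le Cq^{-2}. \tag{8}$$

We next choose the tiles. The map $R$ is affine on the triangles of a finite tiling that does not depend on $q$. After horizontal cuts, each triangle has a horizontal base. In a block, such a triangle has base $\asymp1/M$, height $\asymp q/M$, and horizontal extent at most $1/M$.

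Cut it horizontally at relative distances $(1-1/q)^j$ from its apex, for $j\ge0$, and split each resulting trapezoid along a diagonal. This gives two regular tiles of size $(1-1/q)^j/M$ for each $j$, with constants independent of $q$ and $j$. There are $M^2/q$ blocks and $\sigma<2$, so
$$\sum_i s_i^{4-2\sigma}\le C\,\frac{M^2}{q}\,M^{2\sigma-4}\sum_{j\ge0}(1-1/q)^{j(4-2\sigma)}\le CM^{2\sigma-2}.$$
Since $\det\nabla F$ is bounded, $\sum m_is_i^{2-2\sigma}$ is finite. From (5) and (8),
$$\mathsf X\le CqM^{b-1},\qquad \mathsf Y\le Cq^{2a}M^{a-1},\qquad \mathsf D\le Cq^{-2}M^{2\sigma-2}.$$
All three tend to zero by (7).

*2) Higher dimensions.* Consider two partitions of $\mathcal C^K$. The first has cubes of side $1/M$. The second has boxes with sides
$$q^{1-K}/M,\quad q/M,\quad\dots,\quad q/M .$$
Both have $M^K$ members. Call the concentric one-third copy of a member its core.

Let $T$ be a PL homeomorphism that fixes the boundary and carries the cube cores onto the box cores by affine maps with positive diagonal linear parts. In each box, let $W$ be the collar map that enlarges the core to the concentric $(1-\theta)$-copy. Put $F=W\circ T$.

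On the cube cores, $\nabla F=3(1-\theta)\operatorname{diag}(q^{1-K},q,\dots,q)$. Divide them into regular tiles of size $1/M$. Applying (5) to the restriction of $F$ to each core, with $a=0$, gives
$$\mathsf X\le CqM^{b-1},\qquad \mathsf Y\le C/M,\qquad \mathsf D\le Cq^{-2(K-1)}M^{2\sigma-2}.$$
By (7), we can fix $M$ so that these are as small as desired.

Outside the cores, $F$ is affine on a finite triangulation independent of $\theta$. It is Lipschitz uniformly in $\theta$, and the image of this part has volume at most $K\theta$. Regular tiles of size $s$ there have
$$\mathsf X\le C_Ms^{1-b},\qquad \mathsf Y\le C_Ms,\qquad \mathsf D\le C_M\theta s^{2-2\sigma}.$$
Choose $s$ small, and then $\theta$ small. ∎

### C. A Refinement That Can Be Iterated

Lemma 1 starts from a cube aligned with the signal, but returns simplices with arbitrary signal directions. Appendix A reduces such simplices to cubes again, with the following result.

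**Lemma 2.** *Every simplex patch $(\Delta,\ell)$ has a refinement into simplex patches such that, with $C$ independent of $\ell$:*

1. *$\mathsf X,\mathsf Y\le\frac14$ and $\mathsf D\le\frac12$;*
2. *$\Lambda(F)$, $\Lambda(F^{-1})$ and $\sum_i m_is_i^{2-2\sigma}$ are at most $C$;*
3. *the tiles not contained in $\frac12\Delta$ contribute at most $\frac12$ to this last sum.*

*For $K\ge3$, these statements hold with some $a\in(0,\frac12]$ independent of $\ell$.*

From now on we use this positive $a$ when $K\ge3$. A map from $\Delta$ into itself has $\lambda\le1$, so the first statement implies $\Lambda(f_i),\Lambda(S_i)\le\frac14$.

### D. The Limiting Expander

Given a refinement and homeomorphisms $\Psi_i$ of $\Delta$ that fix its boundary, define
$$\Psi=f_i\circ\Psi_i\circ S_i^{-1}\ \text{ on tile } i,\qquad \Psi=F\ \text{ on the skeleton}. \tag{9}$$
This is a bijection, and
$$
\begin{aligned}
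[\Psi]_b&\le[F]_b+2\mathsf X\sup_i[\Psi_i]_b,\\
[\Psi^{-1}]_a&\le[F^{-1}]_a+2\mathsf Y\sup_i[\Psi_i^{-1}]_a .
\end{aligned}\tag{10}
$$
Indeed, within tile $i$ the $b$-Hölder constant is at most $\mathsf X[\Psi_i]_b$. If two points share no tile, move each along the segment joining them until it meets the skeleton, where $\Psi=F$. This gives the first inequality. The same argument with the sets $f_i(\Delta)$ gives the second.

Start with the identity for every $\ell$, and iterate (9) using Lemma 2. The iterates converge uniformly because $\Lambda(f_i)\le\frac14$, and (10) bounds their Hölder constants in both directions. The limits are homeomorphisms $\Psi_\ell$ of $\Delta$ that fix the boundary, satisfy (9) with $\Psi_i=\Psi_{\ell_i}$, and obey
$$[\Psi_\ell]_b\le C,\qquad[\Psi_\ell^{-1}]_a\le C . \tag{11}$$

Grid cells will cross tile boundaries, so we also need to bound the volume sent near them. Put
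$$\beta(r)=\sup_\ell\big|\Psi_\ell(\{u\in\Delta:\operatorname{dist}(u,\partial\Delta)\le r\})\big| .$$
Let $r_0=\operatorname{dist}(\frac12\Delta,\partial\Delta)$. A point of a tile that is within $r$ of $\partial\Delta$ is also within $r$ of that tile's boundary. For $r<r_0$, therefore,
$$\beta(r)\le\sup_\ell\sum_{i:\ S_i(\Delta)\not\subset\frac12\Delta}m_i\,\beta(r/s_i).$$
We deduce
$$\beta(r)\le Cr^{2\sigma-2}\qquad\text{for all } r>0 . \tag{12}$$
To see this, choose $C$ so that (12) holds for $r\ge r_0$. Since $r/s_i\ge4r$, the third statement of Lemma 2 extends it inductively to $r\ge4^{-j}r_0$, with the same $C$.

## IV. Analysis for Nonlinear Signals

### A. Constructing the Compander

Extend $\varphi$ from the cube to a compactly supported $C^2$ function, and scale it so that $\|\nabla^2\varphi\|\le1$. Then $\rho=|\nabla\varphi|$ is $1$-Lipschitz. Appendix B proves that a bi-Lipschitz warping makes the signal exactly piecewise linear away from its critical points.

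**Lemma 3.** *The set $O=\{\rho>0\}$ has a locally finite triangulation by simplices $T_i$ of uniformly bounded shape, with diameters $d_i\asymp\rho$ on $T_i$. There is a bi-Lipschitz homeomorphism $H$ of $\mathbb R^K$, with $|H(x)-x|\le\rho(x)/2$, such that $\varphi\circ H$ is affine and nonconstant on each $T_i$.*

We use this as a first refinement, on a large ball. The definitions of the costs and formulas (9)–(10) remain valid even though these tiles do not fill the ball.

*1) Two-dimensional signals.* Take $F=H$ and affine maps $S_i:\Delta\to T_i$. Both Lipschitz constants of $S_i$ and of $f_i$ are $\asymp d_i$. Also $m_i\asymp|T_i|$ and $|\omega_i|\le Cd_i^2$. Thus $\mathsf X$ and $\mathsf Y$ are finite. Since $O$ is bounded and $\sigma<2$,
$$\mathsf D\le C\sum_i m_i\,d_i^{4-2\sigma}<\infty . \tag{13}$$

*2) Higher dimensions.* Keep only those $T_i$ for which $H(T_i)$ meets $\mathcal C^K$. The critical points in the cube form a finite set $Z$, and $\rho\asymp\operatorname{dist}(\cdot,Z)$ near $Z$. All but finitely many retained simplices therefore lie at distance $\asymp d_i$ from $Z$. In particular, boundedly many have diameters in any one dyadic range.

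On disjoint balls of radius $r_1$ about the points $z\in Z$, put
$$U(x)=z+(x-z)\,|x-z|/r_1 ,$$
and let $U$ be the identity elsewhere. This map is Lipschitz, and its inverse is $\frac12$-Hölder on bounded sets.

Take $F=H\circ U$, and let $S_i$ be an affine map onto $T_i$ followed by $U^{-1}$. The Lipschitz constants of $S_i$ are now $\asymp d_i^{1/2}$, while those of $f_i$ remain $\asymp d_i$. As $a\le\frac12$, both $\mathsf X$ and $\mathsf Y$ are finite. Since $\sigma<K$,
$$\sum_i m_is_i^{-2\sigma}\le C\sum_i d_i^{K-\sigma}<\infty , \tag{14}$$
so $\mathsf D$ is finite as well.

In both cases, define $\Psi$ by (9) with $\Psi_i=\Psi_{\ell_i}$, and put $G=\Psi^{-1}$. By (10) and (11), $\Psi$ is $b$-Hölder and $G$ is $a$-Hölder. Composing $G$ with a similarity places $G(\mathcal C^K)$ inside $\mathcal C^K$. We work before this normalization, so the grid cells are convex sets of diameter at most $r=C/n$.

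### B. Evaluating the Sampling MSE

Put $\psi=\varphi\circ\Psi$ and $\mu(A)=|\Psi(A)\cap\mathcal C^K|$. Averages are the optimal samples. Hence, for any points $z_B\in B$,
$$MSE(n)\le\sum_B\int_B(\psi(u)-\psi(z_B))^2\,d\mu(u). \tag{15}$$

The construction defines nested tiles $Q_w=S_{i_1}\circ\cdots\circ S_{i_j}(\Delta)$, indexed by words $w=(i_1,\dots,i_j)$. Let $s_w,m_w,\omega_w$ be the products of the parameters along $w$. The first refinement has finite $\mathsf D$, and all later ones have $\mathsf D\le\frac12$. Therefore
$$\sum_{|w|=j}m_w\,\omega_w^2\,s_w^{-2\sigma}\le C2^{-j}. \tag{16}$$
By (9) and Lemma 2, the restriction of $\psi$ to the skeleton of $Q_w$ is Lipschitz with constant $C|\omega_w|/s_w$. This skeleton contains the boundaries of $Q_w$ and of all its children.

Define the *depth* of a point as the number of nested tiles containing it in their interiors. Choose $z_B$ to have the least depth $k$ in $B$. This number is finite: $B$ is connected, open tiles of equal depth are disjoint, and their diameters tend to zero. If $k\ge1$, connectedness also places all of $B$ inside one tile of depth $k$.

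Let $u\in B$ have infinite depth, with tiles $Q^1\supset Q^2\supset\cdots$, and write $Q^0$ for the large ball. Put $u_k=z_B$. For each $j>k$, choose a point $u_j\in\partial Q^j$ on the segment $[u,z_B]$. Then $u_j\to u$. For $j\ge k$, both $u_j$ and $u_{j+1}$ belong to $B$ and to the skeleton of $Q^j$. Telescoping gives
$$|\psi(u)-\psi(z_B)|\le\sum_{j\ge0}e_j(u), \tag{17}$$
where $e_0$ is specified below and, for $j\ge1$ and $Q^j=Q_w$,
$$e_j(u)=\frac{Cr|\omega_w|}{s_w}\ \mathbf 1\{\operatorname{dist}(u,\partial Q^{j+1})\le r\}.$$

By (12) and Lemma 2, the part of $Q_w$ where this indicator equals one has measure at most
$$m_w\sum_i m_i\,\beta\Big(\frac r{s_ws_i}\Big)\le C\,m_w\Big(\frac r{s_w}\Big)^{2\sigma-2},$$
with the sum taken over the children of $w$. Together with (16), this gives
$$\int e_j^2\,d\mu\le C2^{-j}r^{2\sigma},\qquad j\ge1. \tag{18}$$

It remains to treat the first skeleton, on which $\psi=\varphi\circ F$.

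For $K\ge3$, this function is Lipschitz, so we may take $e_0=Cr\,\mathbf 1\{\operatorname{dist}(u,\partial Q^1)\le r\}$. By (12) and (14),
$$\int e_0^2\,d\mu\le Cr^{2\sigma}\sum_i m_is_i^{2-2\sigma}\le Cr^{2\sigma}.$$
Here $\mu$-almost every point has infinite depth, since the critical set in the cube is finite and all the skeletons are $\mu$-null.

For $K=2$, the oscillation of $\varphi\circ H$ on $B$ is at most $Cr(\rho(u)+r)$. When $Q^1=T_i$, we may therefore take
$$e_0(u)=Cr^2+Cr\,d_i\,\mathbf 1\{\operatorname{dist}(u,\partial T_i)\le r\}.$$
By (12) and (13),
$$\int e_0^2\,d\mu\le Cr^4+Cr^{2\sigma}\sum_i m_id_i^{4-2\sigma}\le Cr^{2\sigma}.$$
The critical set may now have positive measure. At a critical point $u$, both $u$ and $z_B$ have depth zero, so the error is at most $Cr^2$. All other points of finite depth form a $\mu$-null set.

In both cases, applying Minkowski's inequality to (17) and using (15) and (18) yields
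$$MSE(n)\le Cn^{-2\sigma}\qquad\text{for every } n .$$
This completes the proofs of Theorems 1 and 2. ∎

## V. Conclusion

In vector quantization of a smooth density, the order $N^{-2/K}$ cannot be improved by any choice of cells. In sampling, companding changes the order itself. We determined the optimal exponent under both Hölder constraints for all nonconstant $C^2$ signals on the square, and under the expander constraint in higher dimensions for $C^2$ signals with nondegenerate critical points.

The analysis concerns exponents, and its constants may be large. We have not determined whether $\sigma^*$ itself is attained when $\sigma^*>1$, or what the optimal exponent is when both Hölder exponents are prescribed and $K\ge3$.

## Appendix A: Reduction of Simplex Patches to the Cube Patch

We prove Lemma 2. Call a simplex patch *binary* if its signal takes exactly two values at the vertices. There are finitely many binary patches.

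*1) From general patches to binary patches.* Triangulate the collar of $\frac12\Delta$ by (6). Define a simplicial map $F$ that fixes each vertex $v$ of $\Delta$ and sends
$$v/2\ \longmapsto\ (1-\theta)v+\xi_v,\qquad|\xi_v|\le c_0\theta .$$
Choose $\xi_v$ parallel to $\nabla\ell$ so that the signal value at the image belongs to $c_0\theta\mathbb Z$.

Without the perturbations $\xi_v$, the collar determinants are $\asymp\theta$. The perturbations change them by $O(c_0\theta)$. For a small $c_0=c_0(K)$ and all small $\theta$, they remain positive and $\asymp\theta$, and $F$ has bounded distortion on $\frac12\Delta$. A PL map of a simplex with positive determinants that fixes the boundary is a homeomorphism. Thus $F$ is one, with
$$\Lambda(F)\le C,\qquad\Lambda(F^{-1})\le C/\theta .$$

Subdivide the collar into regular tiles of size $s$. By (5), these satisfy
$$\mathsf X\le Cs^{1-b},\qquad \mathsf Y\le C\theta^{-a}s^{1-a},\qquad \mathsf D+\sum m_is_i^{2-2\sigma}\le C\theta s^{2-2\sigma}.$$
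Using (4), put $\theta=s^\kappa$ with $2\sigma-2<\kappa<1/a-1$. Fix $s$ so small that all three bounds are at most $\frac18$. This choice is independent of $\ell$.

On $\frac12\Delta$, the function $\ell\circ F$ belongs to a finite list of nonconstant affine functions, since its vertex values lie in a bounded part of $c_0\theta\mathbb Z$. Cut $\frac12\Delta$ along the levels in $c_0\theta\mathbb Z$. Every vertex of a resulting slab lies on one of its two bounding levels. Triangulating the slabs without new vertices therefore gives binary children. Their tile maps can be taken from a finite list, so each of their three costs is at most a constant $C_1$ independent of $\ell$.

*2) From binary patches to the cube.* We show that a binary patch has a finite refinement consisting of one cube child and of simplex children whose costs are arbitrarily small.

Let $P_0$ and $P_1$ be the faces spanned by the vertices of low and high value. For $0<y_0<y_1<1$, the set
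$$\{(1-y)p_0+yp_1:\ p_0\in P_0,\ p_1\in P_1,\ y_0\le y\le y_1\} \tag{19}$$
is a bi-Lipschitz image of $[y_0,y_1]\times P_0\times P_1$, and the signal is affine in $y$. The product $P_0\times P_1$ is bi-Lipschitz equivalent to $[0,1]^{K-1}$. Hence (19) has a bi-Lipschitz parametrization by $\mathcal C^K$ in which the signal is an affine function of $x_1$.

For $K=2$, the signal is constant on one side of the triangle. Take $F$ to be the identity and cut off, at the opposite vertex, a homothetic triangle of ratio $s$. Its three costs are $s^{1-b}$, $s^{1-a}$ and $s^{4-2\sigma}$, which tend to zero with $s$. The remaining trapezoid is a cube child, by the same parametrization.

For $K\ge3$, start with the triangulation formed by $(1-\theta)\Delta$ and its collar (6), where $\theta\le\frac14$. Rescale the signal to a function $y$ with range $[0,1]$ on the inner simplex. In a fixed order, split every inner edge that crosses $y=\theta$ at the crossing point, together with all simplices containing that edge. Then do the same at $y=1-\theta$.

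The resulting triangulation $\mathcal T_\theta$ has a combinatorial type independent of $\theta$ and no new vertices on $\partial\Delta$. The part $\theta\le y\le1-\theta$ of the inner simplex is a subcomplex of the form (19), and its complement in $\Delta$ has volume $O(\theta)$.

Let $F$ be the simplicial homeomorphism from $\mathcal T_{1/4}$ to $\mathcal T_\theta$. It fixes the boundary and is Lipschitz uniformly in $\theta$. If $f$ is the cube parametrization of the middle part, then $S=F^{-1}\circ f$ defines the cube child. Subdivide the other simplices of $\mathcal T_{1/4}$ into regular tiles of size $s$. By (5) with $a=0$, their costs are at most $Cs^{1-b}$, $Cs$ and $C\theta s^{2-2\sigma}$. Choose $s$ small, and then $\theta$ small.

*3) Combining the steps.* Apply step 1. In each binary child, substitute step 2, with the costs of its simplex children at most $1/(8C_1)$. As there are finitely many binary patches, the costs of the cube child in step 2 have a common bound $C_2$. In each cube child, substitute Lemma 1 with costs at most $1/(8C_1C_2)$.

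All children are now simplex patches, and
$$\mathsf X,\mathsf Y\le\tfrac18,\qquad \mathsf D\le\tfrac38 .$$
A bounded number of substitutions was made, using refinements from a finite list. This gives the second statement of the lemma. The tiles not contained in $\frac12\Delta$ are the collar tiles of step 1, which gives the third.

For $K\ge3$, all these refinements are finite, so $\lambda(f_i)$ has a positive lower bound independent of $i$ and $\ell$. Replacing $a=0$ by a sufficiently small positive value keeps $\mathsf Y\le\frac14$. ∎

## Appendix B: Piecewise Linearization of the Signal

We prove Lemma 3. For a small $\eta>0$, take the maximal dyadic cubes $Q$ with $\operatorname{diam}Q\le\eta\min_Q\rho$. They tile $O$. Since $\rho$ is $1$-Lipschitz, their diameters are $\asymp\eta\rho$, and touching cubes have comparable sizes.

Triangulate them compatibly by coning the subdivided faces from their centers, in order of increasing dimension. Only finitely many simplex shapes arise. The constants below depend only on $K$.

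Let $\phi$ be the piecewise-linear interpolant of $\varphi$ on this triangulation. Taylor's formula gives
$$|\phi-\varphi|\le C\eta^2\rho^2,\qquad|\nabla\phi-\nabla\varphi|\le C\eta\rho . \tag{20}$$
For small $\eta$, it follows that $\phi$ is nonconstant on every simplex.

For $x\in O$, consider the equation
$$\varphi\big(x+t\nabla\varphi(x)\big)=\phi(x). \tag{21}$$
For $|t|\le\frac12$, the derivative of its left side in $t$ is at least $\rho(x)^2/2$. By (20), there is a unique solution $t(x)$ in this range. It is continuous and satisfies $|t|\le C\eta^2$.

On a simplex, the derivative in $x$ of the difference of the two sides of (21), at fixed $t$, is
$$\big(I+t\nabla^2\varphi(x)\big)\nabla\varphi\big(x+t\nabla\varphi(x)\big)-\nabla\phi(x).$$
At $t=t(x)$ its norm is at most $C\eta\rho$. Implicit differentiation therefore gives $|\nabla t|\le C\eta/\rho$.

Thus the displacement $t\nabla\varphi$ is locally $C\eta$-Lipschitz on $O$ and tends to zero at $\partial O$. Extended by zero, it is $C\eta$-Lipschitz on $\mathbb R^K$. Fix $\eta$ with $C\eta\le\frac12$. Then
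$$H(x)=x+t(x)\nabla\varphi(x)$$
is a bi-Lipschitz homeomorphism with $|H(x)-x|\le\rho(x)/2$, and $\varphi\circ H=\phi$ on $O$. ∎
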